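# GLOBAL OPTIMIZATION OF CONTINUOUS SUBANALYTIC FUNCTIONS ON A CUBE AT A DOUBLY EXPONENTIAL ASYMPTOTIC RATE

Claude

*Autonomous unpublished manuscript*

## Preface

When a model is assembled from submodels, some of which contain optimization problems of their own, the resulting functions are seldom smooth or convex. Often nothing can be done with the submodels except to run them. This paper determines how quickly the digits of a global solution can be obtained in the long run, when the submodels are continuous and subanalytic and their variables range over cubes.

## ABSTRACT

We consider a constrained optimization problem on a cube. Its functions are formed from finitely many continuous subanalytic black boxes by composition and by any finite number of nested minimizations and maximizations. We give one deterministic method, using function values only, that converges to a global solution of every feasible problem of this kind. Its error after $k$ evaluations is at most $\exp(-e^{\gamma k})$ for all large $k$. No convexity, differentiability, nondegeneracy, uniqueness or constraint qualification is assumed.

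The constant $\gamma>0$ and the onset of this rate depend on the problem, and the method is not proposed for practical use. The form of the rate cannot be improved, even for convex analytic functions of one variable. For the proof we define *rapid* functions, whose values can be refined quadratically together with finitely many auxiliary quantities. We show that continuous rapid functions are closed under composition and under extremal operations.

## 1. INTRODUCTION

Let $I=[0,1]$. The problem treated here is to

$$\text{minimize } f(x) \text{ over } x\in I^n \quad\text{subject to } h(x)\le 0. \tag{1.1}$$

Several constraints, including equations, can be combined in $h$ by taking a maximum. The functions $f$ and $h$ are given by known formulas in finitely many unknown functions, the *black boxes*. A formula may use sums, products, composition, and minimization or maximization over a variable in $I$, nested to any finite depth. We assume that the black boxes are continuous and subanalytic on cubes and that (1.1) is feasible. A method learns about a black box only through *calls*, each of which returns its value at one point.

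Mifflin [12] introduced semismooth functions as a class on which a nonsmooth algorithm reaches stationary points. He proved that the class contains the maxima and minima of compact smooth families and is closed under composition. Global optimality came from a separate hypothesis, semiconvexity, and no rate was considered.

His two closure theorems suggest our question. Can *fast computability* be expressed as a property of a function, in a way that is inherited under composition and extremal operations? If so, global optimality needs no separate hypothesis, because a global minimum is one more extremal operation.

For continuous subanalytic functions the answer is yes, and it leads to our main result, Theorem 5. A single deterministic method produces, after $k$ calls, a point $x_k$ with

$$|x_k-x^*|\le \exp(-e^{\gamma k})\quad\text{for all large } k, \tag{1.2}$$

where $x^*$ is a global solution of (1.1). Thus each fixed problem is solved to accuracy $\varepsilon$ with $O(\log\log(1/\varepsilon))$ calls, as with Newton's method at a smooth nondegenerate minimizer. The result covers semi-infinite, min-max and optimistic bilevel problems with such data. It remains true if the calls have errors that decay doubly exponentially.

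The statement is asymptotic. Both $\gamma>0$ and the index from which (1.2) holds depend on the problem. The method involves an enumeration, has no stopping test, and may reach feasibility only in the limit.

Superlinear convergence is an old goal of nonsmooth optimization; see [16] for its history. For one variable it was obtained by Lemaréchal and Mifflin [9] and Mifflin [13], and Mifflin [14] applied such methods to nested problems. For several variables the closest results known to us are these:

- The $\mathcal{VU}$-algorithm [15] is superlinear in its serious steps for suitably structured convex functions.
- Charisopoulos and Davis [4] treat sharp semismooth problems whose optimal value is known.
- Gebken and Ulbrich [8] use higher derivatives and a growth condition.
- Davis and Jiang [5] obtain a nearly linear local rate under quadratic growth and structural assumptions that hold for generic semialgebraic problems.

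All of these use derivative information, and they are local unless the problem is convex. Global methods using values alone attain nearly linear rates under a local regularity condition [1]. We know of no earlier superlinear rate for all continuous subanalytic problems. Locally Lipschitz subanalytic functions are semismooth [2], but our functions need not be Lipschitz.

Several ingredients are borrowed. Extrapolation of Puiseux series is used for singular equations by Morgan, Sommese and Wampler [17]. Exact subanalytic penalties are due to Warga [21] and Dedieu [6]. Sharing time among countably many programs is Levin's device [10]. The new step is Theorem 1, which eliminates a variable while keeping the number of calls per quadratic step bounded.

Section 2 defines rapid functions. Sections 3 and 4 treat extremal operations and composition. Section 5 proves (1.2). It also shows that the form of (1.2) is optimal, that continuity cannot be dropped, and that semismoothness and semiconvexity together cannot replace subanalyticity.

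## 2. DEFINITIONS AND EXAMPLES OF RAPID FUNCTIONS

We write $|\cdot|$ for the maximum norm and $s_+=\max(s,0)$. The cube $I^0$ is a single point.

"Subanalytic" means globally subanalytic, that is, definable in the structure $R_{\rm an}$ of [7]. For a continuous function on a cube this says that its graph is subanalytic in the usual sense. Examples are the semialgebraic functions and the restrictions to a cube of functions analytic near it. We use the following standard facts [7].

**Proposition 1.**

(a) A set or function defined by a first-order formula in real constants, arithmetic, order, and finitely many subanalytic sets and functions is subanalytic.

(b) A subanalytic subset of $R$ is a finite union of points and intervals.

(c) Let $g_1,g_2$ be continuous and subanalytic on a cube, with $g_1=0$ wherever $g_2=0$. Then $|g_1|\le K|g_2|^{1/K}$ for some integer $K\ge1$. In particular, a continuous subanalytic $g$ on a cube satisfies $|g(x)-g(y)|\le K|x-y|^{1/K}$ for some such $K$.

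We also need Puiseux's theorem with parameters; compare Pawłucki [20].

**Proposition 2.** Let $W:X\times(0,\infty)\to R$ be subanalytic. There are positive integers $q,\mu$ and subanalytic functions $a_i:X\to R$ such that, for each $x\in X$,

$$W(x,u^q)=\sum_{i\ge-\mu}a_i(x)u^i$$

for all sufficiently small $u>0$, the series being convergent.

This follows from the preparation theorem of Parusiński [19] and Lion and Rolin [11]. That theorem writes $W$, on each of finitely many cylinders, as $a(x)|t-\theta(x)|^\rho U$ with $\rho$ rational. Here $U$ is a function of bounded arguments of the forms $b(x)$ and $b(x)|t-\theta(x)|^{\pm1/p}$, analytic near the closure of their range.

For fixed $x$, one cylinder contains all small $t>0$. If $\theta(x)\ne0$, the expression is analytic at $t=0$. If $\theta(x)=0$, boundedness removes the negative powers from $U$. The coefficients are successive limits, so they are subanalytic.

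From now on we fix finitely many black boxes, each continuous and subanalytic on a cube.

A *procedure* is a finite program without loops. Its input is a triple $(x,c,\delta)$ consisting of a parameter vector, an estimate vector and a number $\delta\in(0,1)$. Its output has the dimension of $c$. It may use rational constants, the four arithmetic operations, roots, comparisons, and calls at points it has computed. It also carries an integer $T\ge1$.

A *run* is an execution in which every call is answered with error at most $\delta^T$. Saying that a run *returns* a vector includes that it meets no undefined operation and makes no call outside the relevant cube. There are countably many procedures, and each makes a bounded number of calls.

**Definition 1.** A subanalytic map $\Phi:X\to R^m$ is *refinable* if there is one procedure with the following property. For every $x\in X$ there is $r>0$ such that, whenever

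$$0<\delta<r\quad\text{and}\quad |c-\Phi(x)|\le\delta,$$

every run on $(x,c,\delta)$ returns a vector within $\delta^2$ of $\Phi(x)$.

The supremum of the admissible $r\le 1/2$ is the *radius* $r(x)$. No uniformity in $x$ is required. Reordering or repeating components does not affect refinability.

**Lemma 1.** Let $\Phi$ be refinable. Then its radius is a positive subanalytic function. For each integer $N$ there is a procedure that returns $\Phi(x)$ within $\delta^N$ whenever $\delta<r(x)$ and $|c-\Phi(x)|\le\delta$.

*Proof:* A run is described by finitely many real numbers subject to subanalytic conditions. Hence $r(x)$ is defined by a first-order formula, and Proposition 1(a) applies. For the second assertion, apply the procedure a fixed number of times, with $\delta,\delta^2,\delta^4,\dots$, and increase $T$ accordingly. □

**Definition 2.** A map $G:X\to R^l$ is *rapid* if $X$ has a finite partition into subanalytic sets, on each of which the components of $G$ are among the components of a refinable map.

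**Lemma 2.**

(a) The black boxes, the coordinate functions and the rational constants are rapid.

(b) A map is rapid if and only if each of its components is rapid.

(c) Let $X'$ be subanalytic, and let each component of $\pi:X'\to X$ be a coordinate function. If $G$ is rapid on $X$, then $G\circ\pi$ is rapid.

(d) If the real functions $G,H$ are rapid on $X$, then so are $G+H$, $GH$, $\max(G,H)$, $\min(G,H)$ and $G_+^{1/K}$, for every integer $K\ge1$.

*Proof:* For (a), ignore $c$ and evaluate the function, with $T=2$. For (b), take a common refinement of the partitions and run the procedures side by side. For (c), run the procedure at $\pi(x')$.

For (d), work on a set where $G$ and $H$ are components of a refinable map $\Phi$, and append the new function to $\Phi$. Compute $\Phi(x)$ within $\delta^{3K}$, taking $K=1$ for the first four operations. Applying the operation gives the new component with error $O(\delta^3)$. □

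The following example indicates why Definition 2 allows extra components. Let $\omega:I\to(0,1)$ be analytic, let $0<\theta<1$, and put

$$f(x_1,x_2)=\max\big[\,|x_2-\omega(x_1)|,\ (x_1-\theta)^{10}\,\big].$$

Outside the thin horn $|x_2-\omega(x_1)|\le(x_1-\theta)^{10}$, the value of $f$ is given by an expression that does not involve $\theta$. To sample inside the horn one must know $\omega$ much more accurately than the distance to $\theta$. Our construction carries the leading expansion coefficients of such curves as additional unknowns and refines them together with the solution.

## 3. RAPID EXTREMAL-VALUED FUNCTIONS

We now show that rapidity survives the elimination of one variable. The map $Y$ below will later carry the optimal values of variables that have already been eliminated. It may be absent.

**Theorem 1.** *Let $X$ be subanalytic and let $(G,Y):X\times I\to R\times R^l$ be rapid. Suppose that $Y$ is bounded and that $G(x,\cdot)$ is continuous for each $x$. Put*

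$$E(x)=\min\,[G(x,y):y\in I],$$

*and let $\eta(x)$ be the largest minimizer. Let $Y^0(x)$ be the limit of $Y(x,y)$ as $y\to\eta(x)$, from the right if $\eta(x)<1$ and from the left if $\eta(x)=1$. Then $(E,\eta,Y^0)$ is rapid on $X$. The same holds for the maximum.*

*Remark:* The limit exists by Proposition 2. No uniqueness of the minimizer is assumed, and $G(x,\cdot)$ may have other local minima arbitrarily close to $\eta(x)$ as $x$ varies.

*Proof:* By Lemma 2, the case of the maximum follows by passing to $-G$.

*Step 1: The map to be refined.* Call a sign $\sigma=\pm1$ available at $x$ if $\eta(x)+\sigma t\in I$ for small $t>0$. For such a sign, Proposition 1(b) shows that the points $(x,\eta(x)+\sigma t)$ with $t$ small lie in a single set of the partition given for $(G,Y)$ by Definition 2.

After splitting $X$ into finitely many subanalytic sets, we may assume that the available signs and the corresponding sets do not depend on $x$. In particular, $\eta\equiv0$, or $\eta\equiv1$, or $0<\eta<1$. Below, $\sigma$ is always an available sign. Let $\Phi^\sigma$ be the refinable map on the corresponding set, with $G$ as its first component, and let $r^\sigma$ be its radius.

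Apply Proposition 2 to the components of $\Phi^\sigma$, to $1/r^\sigma$, and to $1/(G-E)$. Each is evaluated at $(x,\eta(x)+\sigma t)$ and given the value $0$ where undefined. Pass to a common $q$ and a common $\mu\ge q$. For each $x$ and all small $u>0$ we obtain

$$\Phi^\sigma(x,\eta(x)+\sigma u^q)=\sum_{i\ge-\mu}a_i^\sigma(x)u^i, \tag{3.1}$$

$$r^\sigma(x,\eta(x)+\sigma u^q)\ge u^{\mu+1}. \tag{3.2}$$

Let $b_i^\sigma$ be the first component of $a_i^\sigma$. By continuity, $b_i^\sigma=0$ for $i<0$ and $b_0^\sigma=E$. Let $p^\sigma$ be the least $i\ge1$ with $b_i^\sigma\ne0$, or $\infty$ if there is none.

If $p=p^\sigma$ is finite, then $b_p^\sigma>0$ by minimality, and $p\le\mu$ because $1/(G-E)=O(u^{-\mu})$. If $\eta<1$, then $p^+$ is finite, since $\eta$ is the largest minimizer. After one more finite splitting of $X$, the numbers $p^\sigma$ are constant.

Let $\Psi(x)$ consist of $\eta(x)$ and the vectors $a_i^\sigma(x)$ for $-\mu\le i\le\mu+2$. The function $E$ and the components of $Y^0$ occur among the components of the $a_0^\sigma$. It therefore suffices to prove that $\Psi$ is refinable. Set

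$$B=3\mu+3,\qquad N=3B+\mu,\qquad J=N+\mu .$$

Fix $x$ and omit it from the notation. Suppose $|c-\Psi|\le\delta$, mark the entries of $c$ with hats, and put $u=\delta^{1/B}$. All estimates below are for sufficiently small $\delta$. Their constants may depend on $x$, but not on $\delta$, $c$ or the run.

*Step 2: Sampling.* Let $y$ be a known number such that $s=y-\eta$ satisfies $|s|\le u^B$. Define

$$y_j^\sigma=y+\sigma(ju)^q,\qquad j=1,\dots,J .$$

Then $y_j^\sigma=\eta+\sigma w^q$ with $w=ju\,(1+O(|s|u^{-q}))$. These points therefore belong to the domain of $\Phi^\sigma$. The derivative of the series (3.1) is $O(u^{-\mu-1})$ between $w$ and $ju$, so

$$\Phi^\sigma(y_j^\sigma)=\sum_{i\ge-\mu}a_i^\sigma(ju)^i+O(|s|u^{-q-\mu}). \tag{3.3}$$

Since $B-q-\mu\ge\mu+3$, the known vector

$$\sum_{i=-\mu}^{\mu+2}\hat a_i^\sigma(ju)^i$$

differs from $\Phi^\sigma(y_j^\sigma)$ by $O(u^{\mu+3})$, and hence by at most $u^{\mu+2}$. By (3.2) we also have $u^{\mu+2}<r^\sigma(y_j^\sigma)$. Thus this vector is an admissible starting estimate for Lemma 1, with accuracy parameter $u^{\mu+2}$. A bounded number of calls yields vectors $z_j^\sigma$ satisfying

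$$|z_j^\sigma-\Phi^\sigma(y_j^\sigma)|\le u^N. \tag{3.4}$$

*Step 3: Interpolation.* Determine vectors $\lambda_i^\sigma$ from

$$\sum_{i=-\mu}^{N-1}\lambda_i^\sigma(ju)^i=z_j^\sigma,\qquad j=1,\dots,J .$$

This is a rescaled Vandermonde system. Its solution has the form $\lambda_i^\sigma=u^{-i}\sum_j w_{ij}z_j^\sigma$, with rational $w_{ij}$ independent of $u$. Consequently a perturbation of size $e$ in the data changes $\lambda_i^\sigma$ by $O(eu^{-i})$.

The terms of (3.3) with $i\ge N$ contribute $O(u^N)$. Using (3.4) and $q+2\mu+2\le B-1$, we get

$$\lambda_i^\sigma=a_i^\sigma+O\big(|s|u^{1-B}+u^{3B-2}\big),\qquad -\mu\le i\le\mu+2. \tag{3.5}$$

*Step 4: Correcting $y$.* Suppose $0<\eta<1$, and let $\beta_i^\sigma$ be the first component of $\lambda_i^\sigma$. If $p=p^\sigma$ is finite, then

$$\frac{d}{dt}G(\eta+\sigma t)=\frac pq\,b_p^\sigma\,t^{(p-q)/q}\big(1+O(t^{1/q})\big).$$

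Apply the mean value theorem between $t=(ju)^q$ and $t=(ju)^q+\sigma s$. Since $|s|u^{-q}\le u$, this gives

$$G(y_j^\sigma)=\sum_{i\ge0}b_i^\sigma(ju)^i+\sigma s\,\frac pq\,b_p^\sigma\,(ju)^{p-q}+O(|s|u^{p-q+1}).$$

The exponent $p-q$ lies between $-\mu$ and $\mu$, so it is one of those used in Step 3. Therefore

$$\beta_{p-q}^\sigma=b_{p-q}^\sigma+\sigma s\,\frac pq\,b_p^\sigma+O(|s|u+u^{3B}). \tag{3.6}$$

There are two cases.

(i) Some $p=p^\sigma$ is finite and different from $q$. Then $b_{p-q}^\sigma=0$, because $p-q<p$ and $p-q\ne0$. For this sign set

$$\tilde s=\frac{\sigma q\,\beta_{p-q}^\sigma}{p\,\hat b_p^\sigma}.$$

(ii) Otherwise $p^+=q$ and $p^-\in\{q,\infty\}$. For both signs,

$$\beta_0^\sigma=E+\sigma s\,b_q^\sigma+O(|s|u+u^{3B}).$$

This is (3.6) when $p^\sigma=q$. When $p^-=\infty$, it holds because $G=E$ immediately to the left of $\eta$ and $b_q^-=0$. Set

$$\tilde s=\frac{\beta_0^+-\beta_0^-}{\hat b_q^++\hat b_q^-}.$$

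In each case the denominator differs by $O(u^B)$ from a positive number depending only on $x$. Hence replacing $y$ by $y-\tilde s$ replaces $s$ by

$$s-\tilde s=O(|s|u+u^{3B}). \tag{3.7}$$

In particular, the condition $|s|\le u^B$ is preserved.

*Step 5: The procedure.* If $\eta\equiv0$ or $\eta\equiv1$, take $y=\eta$. Otherwise start from $y=\hat\eta$ and perform Steps 2–4 a total of $2B$ times, keeping $u$ and the hatted coefficients fixed. By (3.7), we then have $|y-\eta|=O(u^{3B})$.

Perform Steps 2 and 3 once more, and return $y$ and the $\lambda_i^\sigma$ for $-\mu\le i\le\mu+2$. By (3.5) the error is $O(u^{2B+1})$. For small $\delta$ this is at most $u^{2B}=\delta^2$.

These instructions form a finite program that is the same for all $x\in X$. Each inner procedure requires answers accurate to a fixed power of $u$, so one sufficiently large $T$ serves for all calls. Thus $\Psi$ is refinable. □

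*Remark:* Case (ii) intersects extrapolations from the two sides of a kink, much as the methods of [9,13] intersect tangent lines. Case (i) detects a wrong center through a power that should be missing from the expansion. The argument can be repeated for further variables because the new radius, however small, is again subanalytic and so obeys a bound like (3.2).

## 4. RAPID COMPOSITION

Composition needs an argument. The procedure for an outer function requires its parameter exactly, while the inner functions supply it only approximately. We avoid the difficulty by writing a composition as a minimum.

**Theorem 2.** *Let $F:X\to I^m$ be rapid, and let $E:I^m\to R$ be continuous and rapid. Then $E\circ F$ is rapid.*

*Proof:* Choose $K$ with $|E(w)-E(w')|\le K|w-w'|^{1/K}$, by Proposition 1(c). Then

$$E(F(x))=\min\big[E(w)+K|w-F(x)|^{1/K}:w\in I^m\big].$$

The function in brackets is rapid on $X\times I^m$ by Lemma 2. It is continuous in $w$, and its partial minima are continuous in the remaining components of $w$. Apply Theorem 1 to $w_m,\dots,w_1$ in turn. □

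**Definition 3.** An *extremal composition* is a function on a cube obtained from the functions in Lemma 2(a) by finitely many of the following steps:

- the operations in Lemma 2(c) and (d);
- composition, with inner functions taking values in $I$;
- minimization or maximization over one variable in $I$.

Each step preserves continuity and subanalyticity. Lemma 2 and Theorems 1 and 2 therefore give the following.

**Theorem 3.** *Every extremal composition of continuous subanalytic black boxes is continuous, subanalytic and rapid.*

For instance, $h(x)=\max_y g(x,y)$ expresses a semi-infinite constraint. The choice $h(x,y)=g(x,y)-\min_z g(x,z)$ requires $y$ to be a global solution of a lower-level problem.

## 5. GLOBAL OPTIMALITY AND RATE OF CONVERGENCE

Suppose that $f$ and $h$ are continuous and that (1.1) is feasible. Let $V$ be its optimal value and $S$ its set of global solutions. We first obtain a local result of Newton type.

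**Theorem 4.** *Let $f$ and $h$ be continuous and rapid on $I^n$, and let (1.1) be feasible. Then there are $x^*\in S$, a vector $c^*$ whose first $n+1$ components are $(x^*,V)$, a number $r>0$ and a procedure with the following property. If $0<\delta<r$ and $|c-c^*|\le\delta$, then every run on $(c,\delta)$ returns a vector within $\delta^2$ of $c^*$.*

*Proof:* The function $(V-f)_+$ vanishes wherever $h_+$ does. By Proposition 1(c), for some $K$,

$$f\ge V-Kh_+^{1/K}\quad\text{on } I^n. \tag{5.1}$$

Hence the continuous rapid function $P=f+2Kh_+^{1/K}$ has minimum $V$ on $I^n$, attained exactly on $S$.

Let $P_j(x_1,\dots,x_j)$ be the minimum of $P$ over the remaining variables. We claim that there are maps $Y_j:I^j\to I^{n-j}$ such that $(P_j,Y_j)$ is rapid and

$$P(x,Y_j(x))=P_j(x)\quad\text{for } x\in I^j .$$

This is clear for $j=n$. Given the claim for $j\ge1$, apply Theorem 1 to $(P_j,Y_j)$ and put $Y_{j-1}=(\eta,Y^0)$. Taking the one-sided limit that defines $Y^0$, and using continuity, we have for $x\in I^{j-1}$

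$$P(x,\eta(x),Y^0(x))=\lim P(x,y,Y_j(x,y))=\lim P_j(x,y)=P_{j-1}(x).$$

This proves the claim. For $j=0$ it says that $V$ and the coordinates of a point $x^*=Y_0\in S$ are components of a refinable vector. □

*Remark:* The theorem does not depend on unlimited precision. Suppose each black box can be evaluated to $d$ binary digits, at points with $d$ digits, in time polynomial in $d$. Then a Turing machine depending on the problem computes $x^*$ and $V$ to $d$ digits in time polynomial in $d$.

To see this, fix a dyadic starting estimate and a starting $\delta$ that is a power of $1/2$. At each step apply the procedure twice and round to a multiple of $\delta^3$, leaving an error of at most $\delta^4+\delta^3\le\delta^2$. By Proposition 1(c), each call can be answered at a nearby point with $O(\log(1/\delta))$ digits. A step then consists of a fixed number of evaluations and of exact operations on algebraic numbers of bounded degree.

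The procedure and the starting estimate in Theorem 4 are unknown to the user. They have finite descriptions, however, so we can search for them. We now define a method that is given only the formulas for $f$ and $h$.

**Trials.** A *trial* consists of a procedure with input $(c,\delta)$, a rational vector $c_0$ with at least $n+1$ components, and a rational $\delta_0\in(0,1/2]$. Its step $\ell=0,1,\dots$ computes $c_{\ell+1}$ from $(c_\ell,\delta_\ell)$, where $\delta_\ell=\delta_0^{2^\ell}$. The trial is *abandoned* if it meets an undefined operation or call, or if

$$|c_{\ell+1}-c_\ell|>2\delta_\ell .$$

A trial that is never abandoned has a limit $c_\infty$, and

$$|c_\ell-c_\infty|\le4\delta_\ell . \tag{5.2}$$

List the trials with indices $i=1,2,\dots$ so that each occurs infinitely often. By adding idle calls, arrange that every step of trial $i$ uses the same number $M_i\ge1$ of calls.

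**Grid search.** This runs in stages $j=1,2,\dots$, each using at least one call. Stage $j$ computes approximations $f_j,h_j$ on the uniform grid of mesh $\tau_j=2^{-j^3}$ in $I^n$. It evaluates the formulas with each extremum restricted to the grid of that mesh in $I$, and with the inner values of each composition clipped to $I$.

Let $C_j$ be the set of grid points where $h_j\le2^{-j^2}$. Put

$$V_j=\min_{C_j}f_j,\qquad S_j=\{(x,V_j):x\in C_j,\ f_j(x)\le V_j+2^{-j}\},$$

with $S_j$ empty if $C_j$ is empty.

**The method.** Give the $k$-th call to task $i$, where $2^i$ is the largest power of $2$ dividing $k$. Task $0$ is the grid search, and task $i\ge1$ is trial $i$. Calls given to abandoned trials are idle.

After call $k$, let $j$ be the last completed stage of the grid search. A started trial with current vector $c_\ell$ is *accepted* if it has not been abandoned and the first $n+1$ components of $c_\ell$ lie within $4\delta_\ell+2^{-j}$ of $S_j$. The output $(x_k,v_k)$ consists of these components for the accepted trial of least index, with $x_k$ clipped to $I^n$. If no stage is complete or no trial is accepted, the output is $0$.

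**Theorem 5.** *Let $f$ and $h$ be extremal compositions of continuous subanalytic black boxes, and let (1.1) be feasible. Suppose that, for some $\kappa>0$ and all large $k$, the $k$-th call is answered with error at most $\exp(-e^{\kappa k})$. Exact answers are allowed. Then there are a global solution $x^*$ and a number $\gamma>0$ such that*

$$|x_k-x^*|+|v_k-V|\le\exp(-e^{\gamma k})\quad\text{for all large } k .$$

*The solution $x^*$, the number $\gamma$ and the onset of this bound may depend on the problem and on the answers.*

*Proof:* We first examine the grid search. Every call in stage $j$ has index at least $j$, so for large $j$ its error is at most $\tau_j$. All functions occurring in the formulas are Hölder continuous. Induction on the formulas gives an $\alpha>0$ such that $f_j-f$ and $h_j-h$ are $O(\tau_j^\alpha)$, uniformly on the grid. Decrease $\alpha$ so that it is also a Hölder exponent of $f$ and $h$.

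Let $\bar x\in S$, and let $x'$ be a nearest grid point. For large $j$ we have $x'\in C_j$ and $f_j(x')\le V+O(\tau_j^\alpha)$. On the other hand, every $x\in C_j$ satisfies $h(x)\le2\cdot2^{-j^2}$, so (5.1) gives $f_j(x)\ge V-o(2^{-j})$. Hence $V_j=V+o(2^{-j})$, and $(x',V_j)\in S_j$ for large $j$. We conclude:

(A) Each point of $S\times\{V\}$ is within $2^{-j}$ of $S_j$ for all large $j$.

(B) Every accumulation point of a sequence of points of $S_j$, with $j\to\infty$, belongs to $S\times\{V\}$.

For (B), such a point has the form $(x,V)$ with $h(x)\le0$ and $f(x)\le V$.

Call a trial *successful* if it is never abandoned and the first $n+1$ components of its limit belong to $S\times\{V\}$. To find one, take the procedure of Theorem 4, a rational $\delta_0<\min(r,1/2)$, and a rational $c_0$ within $\delta_0$ of $c^*$. This trial occurs with arbitrarily large indices $i$. The calls in its step $\ell$ have indices $k\ge2^i(\ell+1)$. If $i$ is large enough, then for every $\ell$ their errors are at most

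$$\exp\big(-e^{\kappa2^i(\ell+1)}\big)\le\delta_0^{T2^\ell}=\delta_\ell^T .$$

Every step is then a run, and $|c_\ell-c^*|\le\delta_\ell$ by induction. So this trial is successful.

Let $i_0$ be the least index of a successful trial, and let $(x^*,V)$ be the leading part of its limit. By (5.2) and (A), it is accepted for all large $k$. Each of the finitely many earlier trials is either eventually abandoned or has a limit whose leading part lies outside $S\times\{V\}$. In the latter case (B) shows that it is accepted only finitely often, since $4\delta_\ell+2^{-j}\to0$.

For large $k$ the output therefore comes from trial $i_0$. After $k$ calls this trial has completed

$$\ell\ge\frac{k}{2^{i_0+1}M_{i_0}}-2$$

steps. By (5.2), $|x_k-x^*|+|v_k-V|\le8\cdot2^{-2^\ell}$. The conclusion follows for any positive $\gamma<(\log2)/(2^{i_0+1}M_{i_0})$. □

*Remark:* No method can make the onset uniform. Fix $k$ and consider $f(x)=\min(\tau,|x-\theta|)$ on $I$, with $\tau=1/(8k)$. For a set of $\theta$ of measure at least $3/4$, the first $k$ answers all equal $\tau$, and the output is the same.

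The last theorem marks the limits of Theorem 5. Its arguments are classical in type. Part (a) follows the idea of Brent, Winograd and Wolfe [3], and part (b) that of Nemirovsky and Yudin [18].

**Theorem 6.** *Consider any deterministic method that evaluates a function on $I$ exactly and outputs $x_k$ after $k$ calls. In each case below there is a function $f$ of the stated kind, with a unique minimizer $x^*$, for which the stated bound holds.*

(a) *$f$ is analytic and strictly convex, and $|x_k-x^*|\ge1000^{-2^{k+1}}$ for all $k$.*

(b) *$f$ is convex and Lipschitz, and $|x_k-x^*|\ge\frac12\,7^{-k-1}$ for all $k$.*

(c) *$f$ is lower semicontinuous and semialgebraic, and $|x_k-x^*|>3^{-k}$ for all large $k$.*

*Remark:* The function in (b) extends to a convex function on $R$, which is semismooth and semiconvex [12, Proposition 3].

*Proof:* Let $z_k$ be the point of the $k$-th call. The first $k-1$ answers determine $x_{k-1}$ and $z_k$.

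(a) Put $\varepsilon_k=1000^{1-2^k}$, so that $\varepsilon_k=1000^{-k}\prod_{1\le i<k}\varepsilon_i$. Start with $F_0(x)=(x-\frac12)^2$ and $m_0=\frac12$. Among the three points $m_{k-1}$ and $m_{k-1}\pm4\varepsilon_k$, choose $m_k$ at distance at least $2\varepsilon_k$ from both $x_{k-1}$ and $z_k$. All later moves add up to at most $\varepsilon_k$. Define

$$F_k(x)=F_{k-1}(x)-F_{k-1}'(m_k)\,(x-m_k)\prod_{1\le i<k}\frac{x-z_i}{m_k-z_i},$$

and answer the $k$-th call with $F_k(z_k)$. Earlier answers are preserved, and $F_k'(m_k)=0$.

Suppose inductively that $1\le F_{k-1}''\le3$ on $I$. Then $|F_{k-1}'(m_k)|\le12\varepsilon_k$. On the complex disc $|x|\le3$ it follows that

$$|F_k-F_{k-1}|\le12\,(4/1000)^k .$$

These bounds sum to less than $1/20$, so Cauchy's estimate gives $1\le F_k''\le3$ on $I$. The limit $f$ is analytic and strictly convex, and it agrees with all answers. Its minimizer $x^*=\lim m_k$ satisfies $|x_k-x^*|\ge\varepsilon_{k+1}$.

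(b) Start with $F_0=0$ and $I_0=I$. Suppose $F_k$ is convex and piecewise linear, its minimizers form an interval $I_k$ of length $7^{-k}$, and $z_1,\dots,z_k\notin I_k$. Divide $I_k$ into seven equal parts. Among the second, fourth and sixth, choose $I_{k+1}$ at distance at least $\frac12\,7^{-k-1}$ from both $x_k$ and $z_{k+1}$.

Take the trapezoidal function that equals $1$ on $I_{k+1}$ and vanishes outside the interior of $I_k$. Subtract from $F_k$ a positive multiple of it, at most $2^{-k}$ and small enough to preserve convexity. This defines $F_{k+1}$, and we answer with $F_{k+1}(z_{k+1})$. The limit is convex and Lipschitz and agrees with all answers. Its only minimizer is the point of $\bigcap I_k$.

(c) Let $f_\theta(x)=2$ for $x<\theta$ and $f_\theta(x)=x$ for $x\ge\theta$. Its minimizer is $\theta$. Each call has two possible answers, so $x_k$ takes at most $2^k$ values as $\theta$ varies. The set of $\theta\in I$ with $|x_k-\theta|\le3^{-k}$ therefore has measure at most $2(2/3)^k$. By the Borel–Cantelli lemma, almost every $\theta$ lies in only finitely many of these sets. □
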